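\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{mathrsfs}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\RR{\mathbb{R}}
\def\II{\mathbf{I}}
\def\JJ{\mathbf{J}}
\def\MI{\mathscr{I}}
\def\KL{\mathscr{K}}
\def\cQ{\mathcal{Q}}
\def\cG{\mathcal{G}}
\def\cV{\mathcal{V}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\dd{{\rm d}}
\def\tr{\mathop{\rm tr}\nolimits}
\def\1{\mbox{1\hspace{-.25em}I}}

\begin{document}
\title{Hidden Ergodic Signal in Many Channels\\ and Recurrent Adaptive Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary ergodic signal with known law is observed in white noise through
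a channel with known gain and through $p$ channels with unknown gains, whose
total power is asymptotically known. A recurrent adaptive filter is any
procedure which reads the observations once and carries $S$ bits from one unit
of time to the next. For $p\ln p\ll S\ll p^2$ we find the limit, as
$p\to\infty$, of the minimax risk of such filters at each time $t=vp$. It is
the error of the ordinary optimal filter at a reduced signal-to-noise ratio,
which is obtained from a Riccati-type equation in $v$. The stationary filtering
and smoothing errors are supposed to be Lipschitz in the signal-to-noise ratio.
This holds for Ornstein-Uhlenbeck processes and for finite Markov chains with
positive rates. The lower bound restricts only the memory of the filter, and
one filter attains it for all $v$. For a scalar Ornstein-Uhlenbeck signal with
a nonzero known gain the equation is explicit, and for every $v>0$ a
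non-recurrent filter is strictly better than all these recurrent ones.
\end{abstract}

\section{Introduction}

Let a signal $Y_t\in\RR^k$ be accessible only through the processes
\begin{align}
\label{1}
\dd X^0_t&=A\,Y_t\,\dd t+\dd W^0_t,\qquad t\geq0,\\
\label{2}
\dd X_t&=F\,Y_t\,\dd t+\dd W_t,\qquad\ t\geq0.
\end{align}
The process $Y_t,t\in\RR$, is measurable, stationary, ergodic and continuous in
mean square, and its law is known. It need not be Gaussian or Markov. The
standard Wiener processes $W^0,W$ and the signal are independent. The matrix
$A$ is fixed and known, and may be zero. The process $X_t$ has $p$ components,
and the $p\times k$ matrix $F$ is the unknown parameter:
$$
F\in\Theta_p=\left\{F:\ |F^\top F-\JJ|\leq p^{-1/4}\right\}.
$$
Here $\JJ$ is the identity matrix and $|\cdot|$ is the Euclidean (Frobenius)
norm. Thus a calibrated sensor is accompanied by many weak uncalibrated sensors
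of known total power. Any other positive definite limit of $F^\top F$ is reduced
to $\JJ$ by a linear change of the signal. We have to estimate $Y_t$ on-line.

If $F$ were known, the solution would be the conditional expectation $m(F,t)$
of $Y_t$ given the observations up to time $t$. For an Ornstein-Uhlenbeck (O-U)
signal it is computed by the Kalman-Bucy filter \cite{KB61}, \cite{LS01}.
Filters which estimate the parameters on the way go back at least to
\cite{Meh70} and \cite{Lj79}. For parameter estimation in hidden O-U and
telegraph models see \cite{Kut04}, \cite{KhK18}, \cite{GG26}.

Our starting point is the work of Kutoyants \cite{Kut23} on the scalar hidden
O-U process. There a preliminary estimator is improved by a One-step
MLE-process, which is then substituted in the Kalman-Bucy equations. For a
one-dimensional parameter the resulting recurrent filter attains the local
minimax bound valid for all estimators. So, to the first order, nothing is lost
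by never returning to old observations. It is suggested in \cite{Kut23} that
the construction carries over to vector models as soon as a consistent
preliminary estimator is available.

Recurrence is most needed when the number of channels is large. If this number
is comparable with $t$, then $F$ has no consistent estimator, and local
asymptotic theory says nothing about the best filter. We ask what the best
recurrent filter is in this situation, and whether it is still as good as the
non-recurrent ones.

We call {\it recurrent filter with $S$ bits} any sequence
\begin{align}
\label{3}
Z_t=\Phi_t\bigl(Z_{t-1};\ X^0_u-X^0_{t-1},\,X_u-X_{t-1},\ t-1\leq u\leq t\bigr)
\in\{0,1\}^S,\qquad t=1,2,\ldots,
\end{align}
with nonrandom $Z_0$, together with estimators $\bar m_t$ of $Y_t$ and $\bar
F_t$ of $F$ which are functions of $(t,Z_t)$. All these maps are arbitrary
measurable maps and may depend on $p$. Every system of recurrent equations
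computed with finite precision is of this form. To write down an estimator of
$F$ one needs about $p$ numbers, and to keep the record of observations of
length $t=vp$ one needs about $p^2$.

The answer is expressed through two characteristics of the problem with known
gain, $\dd\xi_t=Q^{1/2}Y_t\dd t+\dd w_t$, $t\in\RR$. Write $\xi_T$ for the
increments of $\xi$ on an interval $T$, and put
\begin{align}
\label{4}
\gamma(Q)=\Ex\bigl|Y_0-\Ex(Y_0|\xi_{(-\infty,0]})\bigr|^2,\qquad
\II(Q)=\Ex\bigl[\Ex(Y_0|\xi_\RR)\,\Ex(Y_0|\xi_\RR)^\top\bigr].
\end{align}
These are the error of the stationary filter and the second moment of the
stationary smoother. We suppose that both are Lipschitz on bounded sets
(condition $\mathcal L$). Define $\Sigma_v$ and $Q_v$ by the Riccati-type
equation
\begin{align}
\label{5}
\frac{\dd\Sigma_v}{\dd v}=-\Sigma_v\,\II(Q_v)\,\Sigma_v,\qquad \Sigma_0=\JJ,
\qquad Q_v=A^\top A+\JJ-\Sigma_v.
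\end{align}
The main result (Theorem \ref{T5}) is that if $S/(p\ln p)\to\infty$ and
$S/p^2\to0$, then for every $v>0$ and $t=[vp]$
\begin{align}
\label{6}
\lim_{p\to\infty}\inf\sup_{F\in\Theta_p}\Ex_F|\bar m_t-Y_t|^2=\gamma(Q_v),\qquad
\lim_{p\to\infty}\inf\sup_{F\in\Theta_p}\Ex_F|\bar F_t-F|^2=\tr\Sigma_v,
\end{align}
where the infima are over all recurrent filters with $S$ bits. The limits are
the same in the whole range of $S$. Some restriction on the memory is
nevertheless essential. For a scalar O-U signal and $A\neq0$, a filter which
reads part of the record twice has a strictly smaller limit risk, for every
$v>0$ (Theorem \ref{T6}). Hence the equivalence of recurrent and general
filters found in \cite{Kut23} fails on this scale.

Differential equations of the type \eqref{5} are known in the statistical
physics of on-line learning from independent examples. They were obtained by
Kinouchi and Caticha \cite{KC92}, Van den Broeck and Reimann \cite{VR96} and
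Opper \cite{Op96}, by optimizing within a family of update rules or by a
Gaussian approximation of the posterior law. These works also compare on-line
and off-line learning. Celentano, Montanari and Wu \cite{CMW20} proved exact
lower bounds for another class of prescribed form, the first order methods.
Lower bounds which restrict only the memory were proved in \cite{Raz16},
\cite{DH22}, \cite{GHPS26} and \cite{MST26}, among others. They concern the
order of the memory or of the sample size needed for detection or recovery. A
sharp threshold for one particular procedure, Oja's algorithm, is found in
\cite{Dey26}. To our knowledge, the whole risk curve has not previously been
shown to be optimal among all procedures with subquadratic memory, even for
independent observations.

The proof of \eqref{6} is carried out in four steps.

{\it
\begin{enumerate}
\item Construct an estimator-process of $F$ by correlating the observations
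with the smoothed signal (Section 3).
\item Use it to combine the channels, and filter the combined channel
(Section 4).
\item Show that the Fisher information about $F$ contained in any state $Z_t$
grows no faster than it does in this construction (Section 5).
\item Deduce the lower bounds on the risks (Section 6).
\end{enumerate}
}

The third step is the main one. The sufficient statistic for $F$, if the signal
were known, would be $\int\dd X_uY_u^\top$. A memory of $o(p^2)$ bits can keep
such integrals for only $o(p)$ weight functions. These functions have to be
chosen before the next observations arrive, and we show that they capture no
more of $Y$ than the current smoother does.

\section{Auxiliary results}

Symmetric matrices are compared in the usual order $\preceq$. We write
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product
in $L^2$ of the time interval under consideration. Each auxiliary noise is
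independent of everything introduced before it, unless it is defined by a
formula.

{\bf Observations with known gain}

For $Q\succeq0$ we call $\dd\xi_t=Q^{1/2}Y_t\dd t+\dd w_t$ a {\it
$Q$-observation}. If $D^\top D\preceq Q$, then $D=C_DQ^{1/2}$ with a
contraction $C_D$, and for a new Wiener process $w'$
\begin{align}
\label{7}
C_D\,\dd\xi_t+(\JJ-C_DC_D^\top)^{1/2}\dd w'_t=DY_t\,\dd t+\dd\tilde w_t,
\end{align}
where $\tilde w$ is a standard Wiener process. We call this process a {\it
degradation} of $\xi$. The matrix $D$ may be random. If it is measurable with
respect to a $\sigma$-algebra independent of $(w,w')$, then $\tilde w$ is
independent of this $\sigma$-algebra too.

Conversely, if $\dd\tilde X=DY\dd t+\dd\tilde w$, then $D^\top\tilde X$ is
sufficient for $Y$, so $\tilde X$ is equivalent to a $D^\top D$-observation.
Consequently the matrices of observations with independent noises add, $\II$ is
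nondecreasing, and $\gamma$ is nonincreasing.

{\bf Condition $\mathcal L$.} {\it The functions $\II(Q)$ and $\gamma(Q)$ are
Lipschitz on bounded subsets of the cone $Q\succeq0$.}

\begin{lemma}
\label{L1}
Condition $\mathcal L$ holds if $Y$ is Gaussian with a bounded spectral density,
in particular if it is a stationary O-U process in $\RR^k$. It also holds if
$Y$ is a function of a finite Markov chain whose rates $\lambda_{ij}$, $i\neq
j$, are all positive.
\end{lemma}
\begin{proof}
Let $T\ni0$ be a bounded interval, and let $\xi^\nu$ be a
$(Q+\nu\JJ)$-observation on $T$. The filtering equation, with $\nu$ in the role
of time, gives the standard formula
$$
\frac{\dd}{\dd\nu}\,\Ex\bigl|\Ex(Y_0|\xi^\nu)\bigr|^2
=\Ex\int_T\bigl|{\rm Cov}(Y_0,Y_u|\xi^\nu)\bigr|^2\dd u.
$$
Suppose that the right side is at most $C$ for all $T,Q,\nu$. Letting $T$ grow
to $\RR$ or to $(-\infty,0]$, we get $\II(Q+\nu\JJ)\preceq\II(Q)+C\nu\JJ$ and
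$\gamma(Q+\nu\JJ)\geq\gamma(Q)-C\nu$. Since $Q'\preceq Q+|Q'-Q|\JJ$,
monotonicity then gives $\mathcal L$.

In the Gaussian case the conditional covariance operator of $Y$ on $L^2(T)$ is
smaller than the unconditional one, whose norm is bounded uniformly in $T$.
Hence $|{\rm Cov}(Y_0,\langle\varphi,Y\rangle|\xi^\nu)|^2\leq C\|\varphi\|^2$
for all $\varphi$, which is the required bound.

A Markov chain conditioned on the observations is a nonhomogeneous chain with
rates $\lambda_{ij}h_j(u)/h_i(u)$, where $h$ is the backward likelihood. Two
independent copies in states $i\neq j$ meet with rate
$\lambda_{ij}h_j/h_i+\lambda_{ji}h_i/h_j\geq2\min\lambda_{ij}$, a bound familiar
from filter stability \cite{BCL04}. So the conditional covariances decrease
exponentially in $|u|$, uniformly in the observations.
\end{proof}

{\bf The Riccati equation}

Put $Q_0=A^\top A$ and $\cQ(\Gamma)=Q_0+\Gamma(\JJ+\Gamma)^{-1}$ for
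$\Gamma\succeq0$. The substitution $\Sigma_v=(\JJ+\Gamma_v)^{-1}$ turns
\eqref{5} into
\begin{align}
\label{8}
\frac{\dd\Gamma_v}{\dd v}=\II\bigl(\cQ(\Gamma_v)\bigr),\qquad\Gamma_0=0,\qquad
Q_v=\cQ(\Gamma_v).
\end{align}
Under $\mathcal L$ the right side is bounded, Lipschitz and nonnegative
definite. The solution therefore exists for all $v$ and is unique, and on
bounded intervals the Euler scheme with step $h$ has error $O(h)$.

{\bf Information inequalities}

Denote mutual information by $\MI$. Let $\dd R_u=\alpha_u\dd u+\dd w_u$ on
$[0,n]$, where $\Ex\|\alpha\|^2<\infty$ and $w$ is independent of the pair
formed by $\alpha$ and a $\sigma$-algebra $\cG$. Let $\KL(R|\cG)$ be the
expected Kullback-Leibler divergence of the conditional law of $R$ from the law
of its noise. With $\hat\alpha_u=\Ex(\alpha_u|\cG,R_{[0,u]})$ we have
(\cite{Dun70}, \cite{LS01})
\begin{align}
\label{9}
\KL(R|\cG)=\tfrac12\Ex\|\hat\alpha\|^2,\qquad
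\MI(\alpha;R|\cG)=\tfrac12\Ex\|\alpha-\hat\alpha\|^2\leq\tfrac12\Ex\|\alpha\|^2.
\end{align}

Next, let $\theta$ be a square integrable random element of a Euclidean space
or of $L^2([0,n];\RR^k)$. Let $\theta_\nu$ be $\sqrt\nu\,\theta$ plus standard
white Gaussian noise, and let $e(\cG)$ be the mean square error of
$\Ex(\theta|\cG)$. The identity of Guo, Shamai and Verd\'u \cite{GSV05} states
that
$\MI(\theta;\theta_\nu|\cG)=\frac12\int_0^\nu e(\cG,\theta_u)\,\dd u$.

\begin{lemma}
\label{L2}
If $\cG\subset\cG'$, then
$$
e(\cG')\geq e(\cG,\theta_\nu)-\frac2\nu\,\MI(\theta_\nu;\cG'|\cG)
\geq e(\cG,\theta_\nu)-\frac2\nu\,\MI(\theta;\cG'|\cG).
$$
\end{lemma}
\begin{proof}
The integrand in the identity is nonincreasing, and $\theta_\nu$ is independent
of $\cG'$ given $\theta$. Hence
$$
\frac\nu2e(\cG')\geq\MI(\theta;\theta_\nu|\cG')
=\MI(\theta;\theta_\nu|\cG)-\MI(\theta_\nu;\cG'|\cG)
\geq\frac\nu2e(\cG,\theta_\nu)-\MI(\theta_\nu;\cG'|\cG).
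$$
The second inequality of the lemma is the data processing inequality.
\end{proof}

The following lemma is a version of the bound of Barnes, Han and \"Ozg\"ur
\cite{BHO20} on the Fisher information of a quantized Gaussian sample.

\begin{lemma}
\label{L3}
Let $Z$ be a function of a $p$-dimensional Wiener process $W$ on $[0,n]$ with
at most $2^S$ values. Define $H:L^2[0,n]\to\RR^p$ by
$H\varphi=\Ex(\int\varphi\,\dd W|Z)$, and put $B=\Ex H^*H$. Then $0\preceq
B\preceq p\JJ$ and $\tr B\leq2S$.
\end{lemma}
\begin{proof}
By Jensen's inequality $\Ex|H\varphi|^2\leq p\|\varphi\|^2$. Let $g$ be a
standard Gaussian vector, and let $\mu$ be its conditional mean on an event of
probability $\pi>0$. Jensen's inequality for $e^{\mu^\top g}$ gives
$e^{|\mu|^2}\leq e^{|\mu|^2/2}/\pi$, that is, $|\mu|^2\leq2\ln(1/\pi)$. Apply
this to $g=(\int\varphi_i\dd W)_{i\leq N}$ with orthonormal $\varphi_i$, and to
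the events $\{Z=z\}$. We find that $\sum_{i\leq N}\Ex|H\varphi_i|^2$ is at most
twice the entropy of $Z$, for every $N$.
\end{proof}

{\bf Consequences of ergodicity}

\begin{lemma}
\label{L4}
Let $\xi$ be a $Q$-observation and $\hat Y_u=\Ex(Y_u|\xi_{[0,n]})$. As
$n\to\infty$, the following hold.
\begin{enumerate}
\item Both $n^{-1}\int_0^n\hat Y_u\hat Y_u^\top\dd u$ and
$n^{-1}\int_0^nY_u\hat Y_u^\top\dd u$ converge to $\II(Q)$ in $L^1$.
\item $\MI(\xi_{(-\infty,0]};\xi_{[0,n]})=o(n)$.
\item Let $0\prec Q\preceq K\JJ$. Let $e_n$ be the least mean square error in
estimating $Y_n$ from $\xi_{[0,n]}$ and a $K\JJ$-observation on $(-\infty,0]$.
Then $e_n\to\gamma(Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The shift of white noise is mixing, so the process $(Y_u,\Ex(Y_u|\xi_\RR))$ is
stationary and ergodic. By stationarity and martingale convergence, $\Ex|\hat
Y_u-\Ex(Y_u|\xi_\RR)|^2$ is small when $u$ is far from both ends of $[0,n]$.
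The first assertion now follows from the ergodic theorem.

Let $\cG$ be generated by an observation on $(-\infty,0]$. By \eqref{9},
\begin{align}
\label{10}
\MI(\cG;\xi_{[0,n]})=\frac12\int_0^n\Ex\Bigl|Q^{1/2}\bigl[\Ex(Y_u|\cG,\xi_{[0,u]})
-\Ex(Y_u|\xi_{[0,u]})\bigr]\Bigr|^2\dd u.
\end{align}
For $\cG=\xi_{(-\infty,0]}$ the integrand tends to zero, again by stationarity
and martingale convergence. This is the second assertion.

Now let $\cG$ be generated by the $K\JJ$-observation. The left side of
\eqref{10} is $o(n)$, by degradation and the second assertion for $K\JJ$. The
integrand is at least $c(\gamma(Q)-e_u)$, where $c>0$ is the least eigenvalue
of $Q$. By stationarity and degradation, $e_u$ is nondecreasing and does not
exceed $\gamma(Q)$. Hence its limit is $\gamma(Q)$.
\end{proof}

\section{Multi-step estimator-process}

In this section and the next, convergence in probability is uniform in
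$F\in\Theta_p$. We say that a $p\times k$ statistic $U$ {\it has precision}
$\Gamma\succeq0$ if
$$
F^\top U\longrightarrow\Gamma,\qquad U^\top U\longrightarrow\Gamma^2+\Gamma
$$
in probability. The estimator $F^\star=U(\JJ+\Gamma)^{-1}$ then satisfies
\begin{align}
\label{11}
F^{\star\top}F\to\cQ(\Gamma)-Q_0,\quad F^{\star\top}F^\star\to\cQ(\Gamma)-Q_0,\quad
|F^\star-F|^2\to\tr(\JJ+\Gamma)^{-1}.
\end{align}
Suppose that such a statistic has been computed from the observations up to an
integer time $t$. Put $Q=\cQ(\Gamma)$ and $n=[hp]$ with fixed $h>0$. On the
block $[t,t+n]$ we combine the channels into the $k$-dimensional process
\begin{align}
\label{12}
\dd\chi_u=A^\top\dd X^0_u+F^{\star\top}\dd X_u.
\end{align}
By \eqref{11} it is close to the process $\dd\chi^\circ_u=QY_u\dd
u+Q^{1/2}\dd\tilde w_u$, which is equivalent to a $Q$-observation.

Cut the block into windows of integer length $L$, discarding the remainder. Cut
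each window into $d$ equal cells, where $d$ is a multiple of $L$. For a given
window let $x,y,w,\chi,\chi^\circ$ be the matrices whose $d$ columns are the
increments of $X,\int Y\dd u,W,\chi,\chi^\circ$ over the cells, divided by
$\sqrt{L/d}$. Then $x=Fy+w$, and $w$ has independent standard normal entries.

The smoother on a window can be approximated in mean square by step functions
whose values are smooth functions of the increments. So by Lemma \ref{L4}, for
any $\delta>0$ there are $L$, $d$ and a smooth compactly supported map
$\phi:\RR^{k\times d}\to\RR^{k\times d}$, approximating the smoother, such that
\begin{align}
\label{13}
\Ex\bigl|L^{-1}y\,\phi(\chi^\circ)^\top-\II(Q)\bigr|
+\Ex\bigl|L^{-1}\phi(\chi^\circ)\phi(\chi^\circ)^\top-\II(Q)\bigr|\leq\delta.
\end{align}
Introduce the $k\times k$ matrix $c(\chi)$ with entries
$c_{lm}=\sum_{i\leq d}\partial\phi_{mi}/\partial\chi_{li}$, and set
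\begin{align}
\label{14}
U^+=U+\frac1p\sum_{\rm windows}\left[x\,\phi(\chi)^\top-F^\star c(\chi)\right].
\end{align}
The last term removes the correlation between the noise and the smoother, as
the Onsager term does in approximate message passing \cite{BM11}.

\begin{proposition}
\label{P1}
Let $S/(p\ln p)\to\infty$. If $\delta=\delta_p\to0$ slowly enough, then the step
\eqref{14} can be performed, with rounding, by a recurrent filter with $S$ bits,
and the result has precision $\Gamma+h\II(Q)$.
\end{proposition}
\begin{proof}
First keep $\delta$ fixed. Write $U^+=U+FM+\Xi$ and introduce $M'$ as follows:
$$
M=\frac1p\sum y\,\phi(\chi)^\top,\qquad
\Xi=\frac1p\sum\left[w\,\phi(\chi)^\top-F^\star c(\chi)\right],\qquad
M'=\frac1p\sum\phi(\chi)\phi(\chi)^\top.
$$
In each window $\chi=(Q_0+F^{\star\top}F)y+(Q_0+F^{\star\top}F^\star)^{1/2}
\tilde w$, where the standard normal matrices $\tilde w$ are independent of
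$(Y,U)$. Hence $|\chi-\chi^\circ|\leq o_\Pb(1)(|y|+|\tilde w|)$, with the same
factor $o_\Pb(1)$ in all windows. The map $\phi$ is bounded and Lipschitz. So
\eqref{13} shows that $|M-h\II(Q)|+|M'-h\II(Q)|$ is at most $o_\Pb(1)$ plus a
random variable with mean at most $h\delta$.

Let $P$ be the projection on the span of the columns of $F$ and $U$. Given
$(Y,W^0,U)$, the summands of $\Xi$ are independent, and they are centered by
Gaussian integration by parts. After multiplication by $P$ their second moments
are at most $C(1+|F^\star|^2)$. Therefore $P\Xi\to0$.

Given $U$, the matrices $(\JJ-P)w$ are independent of all the $\chi$. So, given
$U$ and the $\chi$, the matrix $(\JJ-P)\Xi$ consists, in a suitable basis, of
between $p-2k$ and $p$ independent ${\cal N}(0,M'/p)$ rows and of zero rows.
Thus $\Xi^\top\Xi-M'\to0$, and
\begin{align*}
F^\top U^+&=\Gamma+M+o_\Pb(1),\\
U^{+\top}U^+&=(\Gamma+M)^\top(\Gamma+M)+\Gamma+M'+o_\Pb(1).
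\end{align*}

The filter stores $U$, the running value of \eqref{14} and the increments in
the current window. These are $O(p)$ numbers. Truncate them at level $p$ and
round them to multiples of $p^{-3}$. This takes $O(p\ln p)$ bits. With
probability tending to one no truncation occurs. Each rounding of a stored
matrix changes it by $O(p^{-5/2})$, and $U^+$ is changed by $O_\Pb(p^{-3/2})$
in total. All of this holds for each fixed $\delta$, so we can let $\delta$ tend
to zero sufficiently slowly.
\end{proof}

Start from $U^{(0)}=0$ and apply the proposition on the successive blocks
$[jn,(j+1)n]$. At time $jn$ we have a statistic of precision $\Gamma^{(j)}$,
where
$$
\Gamma^{(0)}=0,\qquad\Gamma^{(j+1)}=\Gamma^{(j)}+h\,\II\bigl(\cQ(\Gamma^{(j)})\bigr).
$$
Denote the corresponding estimator by $F^{(j)}$. For $jn\leq t<(j+1)n$ let
$F^\star_t$ be its projection on the ball of radius $2\sqrt k$.

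\begin{theorem}
\label{T1}
Suppose that $\mathcal L$ holds and $S/(p\ln p)\to\infty$. If $h=h_p\to0$ slowly
enough, then the estimator-process $F^\star_t$ is computed with $S$ bits and,
for every $v>0$, uniformly in $F\in\Theta_p$,
$$
\Ex_F\bigl|F^\star_{[vp]}-F\bigr|^2\longrightarrow\tr\Sigma_v.
$$
\end{theorem}
\begin{proof}
For fixed $h$ and $j$ the risk on the $j$-th block tends to
$\tr(\JJ+\Gamma^{(j)})^{-1}$, by \eqref{11} and boundedness. The sequence
$\Gamma^{(j)}$ is the Euler scheme for \eqref{8}. Hence for every $N$ there are
a step $h$ and a number $p_N$ with the following property. For $p\geq p_N$ the
construction on $[0,Np]$ uses at most $S$ bits, and its risk is within $1/N$ of
$\tr\Sigma_{t/p}$ for all $t\leq Np$. It remains to let $N=N(p)\to\infty$ so
slowly that $p\geq p_{N(p)}$.
\end{proof}

\section{Adaptive filter}

Let $(j+1)n\leq t<(j+2)n$ and $Q=\cQ(\Gamma^{(j)})$. Form the process \eqref{12}
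with the estimator $F^{(j)}$, and let $\chi$ be the matrix of its normalized
increments on the window $[t-L,t]$. By martingale convergence, for any
$\delta>0$ there are $L$, $d$ and a smooth compactly supported function $\psi$
such that
\begin{align}
\label{15}
\gamma(Q)\leq\Ex|\psi(\chi^\circ)-Y_t|^2\leq\gamma(Q)+\delta.
\end{align}
The adaptive filter is $m^\star_t=\psi(\chi)$. For $t<n$ we put $m_t^\star=0$.

\begin{theorem}
\label{T2}
Suppose that $\mathcal L$ holds and $S/(p\ln p)\to\infty$. If $h$ and $\delta$
tend to zero slowly enough, then $(m^\star_t,F^\star_t)$ is a recurrent filter
with $S$ bits, the conclusion of Theorem \ref{T1} holds and, for every $v>0$,
uniformly in $F\in\Theta_p$,
$$
\Ex_F\bigl|m^\star_{[vp]}-Y_{[vp]}\bigr|^2\longrightarrow\gamma(Q_v).
$$
\end{theorem}
\begin{proof}
Fix $h,j,\delta$. For large $p$ the window lies after the time $jn$, so its
noise is independent of $(Y,F^{(j)})$. As in Proposition \ref{P1} we get
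$\chi-\chi^\circ\to0$ in probability, also after rounding. Therefore
$\Ex_F|\psi(\chi)-\psi(\chi^\circ)|^2\to0$, uniformly in $F$ and in $t$ from
the block. By \eqref{15} and $\mathcal L$, the risk differs from
$\gamma(Q_{t/p})$ by at most $\delta+O(h)+o(1)$. The preceding estimator and
the increments on the last window take $O(p\ln p)$ additional bits. The
diagonal argument of Theorem \ref{T1}, on the intervals $[p/N,Np]$, completes
the proof.
\end{proof}

{\bf Hidden O-U process}

Let $k=1$ and $\dd Y_t=-aY_t\dd t+b\,\dd V_t$, where $a>0$, $b\neq0$ and $V$ is
a Wiener process. With $r(q)=(a^2+b^2q)^{1/2}$ the classical formulas are
$$
\gamma(q)=\frac{b^2}{a+r(q)},\qquad\II(q)=\frac{b^2}{2a}-\frac{b^2}{2r(q)}.
$$
Equation \eqref{5} becomes
\begin{align}
\label{16}
\frac{\dd Q_v}{\dd v}=(1+Q_0-Q_v)^2\left[\frac{b^2}{2a}-\frac{b^2}{2r(Q_v)}\right],
\qquad Q_0=|A|^2.
\end{align}

\begin{remark}
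{\rm In this case the step \eqref{14} can be replaced by differential
equations. With $r=r(Q)$, and with $\mu=0$, $N=0$ at the beginning of the block,
put
$$
\dd\mu_u=-r\mu_u\dd u+\dd\chi_u,\quad\dd N_u=-rN_u\dd u+\dd X_u,\quad
\dd U_u=\frac{b^2}{2rp}\left[\mu_u\dd X_u+N_u\dd\chi_u\right].
$$
Indeed, in the range of $\JJ-P$ the increment of $U$ is
$p^{-1}(\JJ-P)\int\hat Y\dd W$, where $\hat Y_u=\frac{b^2}{2r}\int
e^{-r|u-s|}\dd\chi_s$ is the Wiener smoother applied to the block. Its squared
norm tends to $h\II(Q)$. In the range of $P$ the martingale terms vanish in the
limit, and the drift gives $FhQb^4/[2ar(a+r)]=Fh\II(Q)$. So the new precision
is again $\Gamma+h\II(Q)$. The role of $\psi$ is played by the Kalman-Bucy
equation $\dd m_u=-rm_u\dd u+\gamma(Q)\dd\chi_u$.}
\end{remark}

\section{Information contained in the memory}

Consider now an arbitrary recurrent filter \eqref{3}. In this section $F$ is
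random, with independent ${\cal N}(0,1/p)$ entries, and is independent of
$(Y,W^0,W)$. Note that $\Pb(F\in\Theta_p)\to1$. Introduce the $p\times k$
matrices
$$
\Delta_t=\int_0^t\dd W_u\,Y_u^\top,\qquad s_t=\frac1p\,\Ex(\Delta_t|F,Y,Z_t).
$$
Here $\Delta_t$ is the score for $F$ when the signal and all observations are
available, and $ps_t$ is the score when the signal and $Z_t$ are available.
Conditioning on the whole signal makes the observations on different blocks
independent. We have $\Ex|s_t|^2\leq(t/p)\Ex|Y_0|^2$.

Denote by $\lambda_+(M)$ the positive part of the largest eigenvalue of a
symmetric matrix $M$. This function is convex, monotone and subadditive.

\begin{theorem}
\label{T3}
Suppose that $\mathcal L$ holds, $S/p^2\to0$ and $t/p\to v$. Then for any
sequence of recurrent filters with $S$ bits
$$
\Ex\,\lambda_+\bigl(s_t^\top s_t-\Gamma_v\bigr)\longrightarrow0.
$$
\end{theorem}

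Before the proof we show that a bound on $s_t$ limits what the next block of
observations reveals about the signal.

{\bf Reduction to a channel with known gain}

Fix $\varepsilon\in(0,1/4)$, $h\in(0,1)$ and $\Gamma\succeq0$. Let $t=O(p)$ be
an integer, and put
$$
D=\Ex\,\lambda_+(s_t^\top s_t-\Gamma),\qquad Q^+=\cQ(\Gamma)+12\varepsilon\JJ.
$$
Let $G$ be a set of at most $\varepsilon p$ indices, possibly empty. For a
matrix $M$ with $p$ rows, $M_G$ is obtained by replacing the rows outside $G$
by zeros.

\begin{proposition}
\label{P2}
Let $\beta$ be a standard normal $p\times k$ matrix. There is a number
$\sigma\in[0,\varepsilon]$ such that the $\sigma$-algebra $\cV$ generated by
$Z_t$, $F_G$ and $\sqrt{\sigma p}\,F+\beta$, and the estimator $\hat
F=\Ex(F|\cV)$, have the following properties.
\begin{enumerate}
\item There is an event $\Omega_0\in\cV$ with $\Pb(\Omega_0^c)\leq
D/\varepsilon+o(1)$ on which
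\begin{align}
\label{17}
\Ex\bigl((F-\hat F)^\top(F-\hat F)\big|\cV\bigr)\succeq(1-4\varepsilon)(\JJ+\Gamma)^{-1},
\qquad Q_0+\frac{\hat F^\top\hat F}{1-\varepsilon}\preceq Q^+.
\end{align}
\item Let $1\leq n\leq hp$ be an integer. On $[t,t+n]$ let $\eta$ be a
$K\JJ$-observation, and let
$$
\dd R_u=\1_{\Omega_0}(F-\hat F)Y_u\,\dd u+\sqrt\varepsilon\,\dd W''_u
$$
with a new Wiener process $W''$. Then
\begin{align}
\label{18}
\KL(R|\cV,\eta)\leq n\,\omega_K(h).
\end{align}
The function $\omega_K>0$ depends only on $K$, $\varepsilon$ and the law of
$Y$, and $\omega_K(h)\to0$ as $h\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The weak additional observation of $F$ serves to stabilize the posterior mean.
This is a known device, see \cite{EM22}. Let $e(\sigma)=\Ex|F-\hat F|^2$. This
function is nonincreasing and at most $k$, so
$\int_0^\varepsilon[e(\sigma)-e(\sigma+\sqrt h)]\dd\sigma\leq k\sqrt h$. Choose
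$\sigma$ at which the integrand is at most $k\sqrt h/\varepsilon$. Lemma
\ref{L2} with $\nu=p\sqrt h$ gives, for every $\cV'\supset\cV$,
\begin{align}
\label{19}
\Ex\bigl|\Ex(F|\cV')-\hat F\bigr|^2\leq\frac{k\sqrt h}{\varepsilon}
+\frac{2\,\MI(F;\cV'|\cV)}{p\sqrt h}.
\end{align}

The first assertion is a conditional form of the van Trees inequality
\cite{GL95}. Given $\cV$, $Y$ and all observations on $[0,t]$, the rows of $F$
outside $G$ are Gaussian. The gradient of their log-density, at the true value,
consists of the corresponding rows of $-pF+\Delta_t+\sqrt{\sigma p}\,\beta$.
Integrating by parts and using $(F-\hat F)_G=0$, we get
$$
\Ex\Bigl((F-\hat F)^\top\bigl(-F+p^{-1}\Delta_t+\sqrt{\sigma/p}\,\beta\bigr)\Big|\cV\Bigr)
=-\Bigl(1-\frac{\#G}{p}\Bigr)\JJ.
$$
By conditioning on $(F,Y,Z_t,\beta)$ we can replace the second factor by
$z=-F+s_t+\sqrt{\sigma/p}\,\beta$. The three products $F^\top s_t$,
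$p^{-1/2}\beta^\top s_t$ and $p^{-1/2}\beta^\top F$ have second moments
$O(1/p)$. Hence $z^\top z-(1+\sigma)\JJ-s_t^\top s_t\to0$ in $L^1$. Put
$$
\Omega_0=\left\{\Ex(z^\top z|\cV)\preceq(1+2\varepsilon)\JJ+\Gamma,\quad
\Ex(F^\top F|\cV)\preceq(1+\varepsilon)\JJ\right\}.
$$
The inequalities of Jensen and Markov give $\Pb(\Omega_0^c)\leq
D/\varepsilon+o(1)$. On $\Omega_0$ the matrix Cauchy-Schwarz inequality gives
$$
\Ex\bigl((F-\hat F)^\top(F-\hat F)\big|\cV\bigr)\succeq
\frac{(1-\varepsilon)^2}{1+2\varepsilon}(\JJ+\Gamma)^{-1}
\succeq(1-4\varepsilon)(\JJ+\Gamma)^{-1}.
$$
The left side equals $\Ex(F^\top F|\cV)-\hat F^\top\hat F$. Therefore $\hat
F^\top\hat F\preceq\Gamma(\JJ+\Gamma)^{-1}+5\varepsilon\JJ$, and \eqref{17}
follows. In particular $|\hat F|^2\leq3k$ on $\Omega_0$.

We turn to the second assertion. By convexity of the divergence, the left side
of \eqref{18} does not decrease if we replace $\eta$ by a $K'\JJ$-observation
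with $K'\geq K$. Make this replacement, and let $Y'_u$ be the projection of
$\Ex(Y_u|\eta)$ on the ball of radius $K'$. The smoothing error on a unit
interval tends to zero as $K'\to\infty$. So $\Ex\|Y-Y'\|^2\leq n\rho(K')$,
where $\rho(K')\to0$ and $\rho$ does not depend on $n$.

Apply \eqref{9} to $R/\sqrt\varepsilon$, and write $Y=Y'+(Y-Y')$ in the drift.
The process $Y'$ is a function of $\eta$, and $F$ is independent of $(Y,\eta)$.
With $\cV'$ generated by $\cV,\eta,R$ we obtain
\begin{align*}
\KL(R|\cV,\eta)&=\frac1{2\varepsilon}\int_t^{t+n}
\Ex\Bigl|\Ex\bigl(\1_{\Omega_0}(F-\hat F)Y_u\big|\cV,\eta,R_{[t,u]}\bigr)\Bigr|^2\dd u\\
&\leq\frac n\varepsilon\Bigl[K'^2\,\Ex\bigl|\Ex(F|\cV')-\hat F\bigr|^2+C\rho(K')\Bigr].
\end{align*}
The last inequality in \eqref{9}, applied to $(\eta,R/\sqrt\varepsilon)$, gives
$\MI(F;\cV'|\cV)\leq C(K'+\varepsilon^{-1})hp$. So by \eqref{19} the divergence
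is at most $n[C(K',\varepsilon)\sqrt h+C\rho(K')/\varepsilon]$. We take for
$\omega_K(h)$ the sum of $h$ and the infimum of this bracket over $K'\geq K$.
\end{proof}

The proposition will be used through the following representation of the
observations on $[t,t+n]$. Let $\xi$ be a $Q^+$-observation on this interval.
Apply \eqref{7} with the matrix obtained by stacking $\1_{\Omega_0}A$ and
$\1_{\Omega_0}\hat F/\sqrt{1-\varepsilon}$, as \eqref{17} permits. Denote the
resulting noise by $(W^0,W')$, and put
\begin{align}
\label{20}
\tilde W=\sqrt{1-\varepsilon}\,W'+\sqrt\varepsilon\,W'',\qquad
\dd\tilde X_u=FY_u\dd u+\dd\tilde W_u.
\end{align}
The pair $(W^0,\tilde W)$ is a standard Wiener process, independent of
$F,Y,\beta$ and the earlier noise. So $(X^0,\tilde X)$ can serve as the
observations on the block. On $\Omega_0$ we have $\dd\tilde X=(\hat FY\dd
u+\sqrt{1-\varepsilon}\,\dd W')+\dd R$. Hence, on $\Omega_0$, the increments of
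$X^0$ and $\tilde X$ are measurable with respect to the $\sigma$-algebra
$$
\cH\quad\mbox{generated by}\quad\cV,\ \xi,\ w',\ R.
$$

{\bf Proof of Theorem \ref{T3}}

Fix $\varepsilon$ and a small $h$, and put $n=[hp]$. Below, $C$ may depend on
$\varepsilon$ and $v$ but not on $h$ or $p$, and $o(1)$ refers to $p\to\infty$.
Fix $K$ with $K\JJ\succeq Q_0+6\JJ$. Put $\nu=\omega_K(h)^{1/2}$, which we may
suppose to be at most 1.

We study one block $[t,t+n]$, with $\Gamma,D,Q^+$ as above. Put
$$
Z'=Z_{t+n},\qquad g=\frac1p\,\Ex\Bigl(\int_t^{t+n}\dd W_u\,Y_u^\top\Big|F,Y,Z_t,Z'\Bigr).
$$
Given $(F,Y,Z_t)$, the state $Z'$ is independent of the noise on $[0,t]$. Hence
$s_{t+n}=\Ex(s_t+g|F,Y,Z')$. The noise on the block is independent of
$(s_t,Y)$, so $\Ex|s_t^\top g|\leq p^{-1}\Ex(|s_t|\,\|Y\|)=O(p^{-1/2})$. By
Jensen's inequality, for any symmetric $M$,
\begin{align}
\label{21}
\Ex\,\lambda_+\bigl(s_{t+n}^\top s_{t+n}-\Gamma-M\bigr)\leq
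D+\Ex\,\lambda_+(g^\top g-M)+o(1).
\end{align}

Divide the $p$ channels into $[1/\varepsilon]+2$ groups $G$ of nearly equal
size, so that $g^\top g=\sum_Gg_G^\top g_G$. We claim that for each group
\begin{align}
\label{22}
\Ex\,\lambda_+\Bigl(g_G^\top g_G-(1+\varepsilon)\frac{\#G}{p}\,h\,\II(Q^+)\Bigr)
\leq Ch(D+\nu)+o(1).
\end{align}
The left side depends only on the law of the original variables, so we may use
a separate construction for each $G$.

Apply Proposition \ref{P2} to this $G$. Let $\Pi$ be the projection on the
vectors which are supported on $G$ and orthogonal to the columns of $F_G$. It
is $\cV$-measurable, has rank $\#G-k$ almost surely, and $\Pi F=0$. Take a new
Wiener process $W^\circ$ and realize the noise on the block as $W=\Pi
W^\circ+(\JJ-\Pi)\tilde W$, with $W^0$ and $\tilde W$ as in \eqref{20}. Then
$$
\dd X=\Pi\,\dd W^\circ+(\JJ-\Pi)\,\dd\tilde X.
$$
Thus on $\Omega_0$ the state $Z'$ is a function of $\cH$ and $W^\circ$. Moreover
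$W^\circ$ is independent of the $\sigma$-algebra $\cE$ generated by $F$, $Y$ and
$\cH$.

Let $\hat Y_u=\Ex(Y_u|\xi)$. We have $p^{-1}(\int\dd
W\,Y^\top)_G=T_0+T_1+T_2+T_3$, where $T_0$ is the projection of the left side
on the span of the columns of $F_G$, and
\begin{align*}
T_1&=\frac{\1_{\Omega_0}}p\,\Pi\int\dd W^\circ\,\hat Y^\top,\qquad
T_2=\frac{\1_{\Omega_0}}p\,\Pi\int\dd W^\circ\,(Y-\hat Y)^\top,\\
T_3&=\frac{\1_{\Omega_0^c}}p\,\Pi\int\dd W^\circ\,Y^\top.
\end{align*}
Clearly $\Ex|T_0|^2=O(1/p)$. By the ergodic theorem in $L^1$,
$$
\Ex|T_3|^2\leq p^{-1}\Ex\,\1_{\Omega_0^c}\|Y\|^2
=h\,\Ex|Y_0|^2\,\Pb(\Omega_0^c)+o(1)\leq ChD+o(1).
$$
Given $\cE$, the Gram matrix of $\Pi\int\dd W^\circ\hat Y^\top$ has the Wishart
law with $\#G-k$ degrees of freedom and covariance $\int\hat Y\hat Y^\top\dd
u$. By Lemma \ref{L4},
\begin{align}
\label{23}
\Ex\,\lambda_+\Bigl(T_1^\top T_1-\frac{\#G}p\,h\,\II(Q^+)\Bigr)\longrightarrow0.
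\end{align}

The term $T_2$ is not small, but its conditional expectation is. This is the
only place where the size of the memory enters. Conditionally on $\cH$, on the
event $\Omega_0$, apply Lemma \ref{L3} to $W^\circ$ and $Z'$. Outside
$\Omega_0$ put $H=0$ and $B=0$. The operator $B$ is $\cH$-measurable. Letting
$H$ and $B$ act on each component of the signal, we have
$\Ex(T_2|\cE,Z')=p^{-1}\Pi H(Y-\hat Y)$. On $\Omega_0$ the conditional law of
$Z'$ given $\cE$ depends only on $\cH$. Therefore
\begin{align}
\label{24}
\Ex\bigl|\Ex(T_2|\cE,Z')\bigr|^2\leq p^{-2}\,\Ex\|B^{1/2}(Y-\hat Y)\|^2.
\end{align}

Let $\zeta,\zeta'$ be two new $\nu\JJ$-observations on the block, and let
$\tilde Y=\Ex(Y|\cH,\zeta)$. If $\lambda_i,\varphi_i$ are the eigenvalues and
eigenfunctions of $B$, then
$\sum_i(\lambda_i/\nu)^{1/2}\varphi_i\int\varphi_i\dd\zeta$ estimates
$B^{1/2}Y$ with mean square error $k\,\Ex\tr B/\nu$. The conditional
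expectation $B^{1/2}\tilde Y$ is at least as good. So Lemma \ref{L3} gives
\begin{align}
\label{25}
\Ex\|B^{1/2}(Y-\hat Y)\|^2\leq\frac{4kS}{\nu}+2p\,\Ex\|\tilde Y-\hat Y\|^2.
\end{align}
Apply Lemma \ref{L2} to the signal on the block, with $\cG=(\xi,\zeta)$ and
$\cG'=(\cH,\zeta)$:
\begin{align}
\label{26}
\Ex\|\tilde Y-\hat Y\|^2=e(\xi)-e(\cH,\zeta)\leq e(\xi)-e(\xi,\zeta,\zeta')
+\frac2\nu\,\MI(\zeta';\cH|\xi,\zeta).
\end{align}
By Lemma \ref{L4} and condition $\mathcal L$,
$$
e(\xi)-e(\xi,\zeta,\zeta')=n\tr\bigl[\II(Q^++2\nu\JJ)-\II(Q^+)\bigr]+o(n)
\leq C\nu n+o(n).
$$
In the information term we can drop $w'$, which is independent of all the other
variables there. Given $Y$, the triple $(\xi,\zeta,\zeta')$ is independent of
$(\cV,R)$. Since $Q^++2\nu\JJ\preceq K\JJ$, this triple can be realized as a
degradation of a $K\JJ$-observation $\eta$. Hence, by \eqref{18},
$$
\MI(\zeta';\cH|\xi,\zeta)\leq\MI(\eta;\cV,R)
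\leq\MI(\eta;\cV)+\KL(R|\cV,\eta)\leq\MI(\eta;\cV)+\nu^2n.
$$

Finally, $\MI(\eta;\cV)=o(n)$. Indeed, $\eta$ is independent of $(F,\beta)$, so
$\MI(\eta;\cV)$ is at most the conditional information, given $F$, between
$\eta$ and the observations on $[0,t]$. If $F^\top F\preceq2\JJ$, these
observations are a degradation of a $K\JJ$-observation, and the second
assertion of Lemma \ref{L4} applies. The remaining values of $F$ have
probability $o(1)$, and for them the information is at most $\MI(\eta;Y)\leq
Cn$.

Inserting these bounds in \eqref{24}--\eqref{26} and using $S=o(p^2)$, we get
$$
\Ex\bigl|\Ex(T_2|\cE,Z')\bigr|^2\leq Ch\nu+o(1).
$$
The matrix $g_G$ is the conditional expectation of $T_1+T'$ given
$(F,Y,Z_t,Z')$, where $T'=T_0+\Ex(T_2|\cE,Z')+T_3$. Moreover
$$
(T_1+T')^\top(T_1+T')\preceq(1+\varepsilon)T_1^\top T_1
+(1+\varepsilon^{-1})|T'|^2\JJ.
$$
Jensen's inequality and \eqref{23} now give \eqref{22}.

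Define $\tilde\Gamma^{(0)}=0$ and
$$
\tilde\Gamma^{(j+1)}=\tilde\Gamma^{(j)}+(1+\varepsilon)h\,
\II\bigl(\cQ(\tilde\Gamma^{(j)})+12\varepsilon\JJ\bigr),\qquad
D_j=\Ex\,\lambda_+\bigl(s_{jn}^\top s_{jn}-\tilde\Gamma^{(j)}\bigr).
$$
Summing \eqref{22} over the groups and using \eqref{21}, we obtain
$$
D_0=0,\qquad D_{j+1}\leq(1+Ch)D_j+Ch\nu+o(1).
$$
The number of blocks does not grow with $p$. Hence $\limsup_pD_j\leq C\nu$ for
$jh\leq v+1$. By $\mathcal L$ and Gronwall's lemma,
$|\tilde\Gamma^{(j)}-\Gamma_{jh}|\leq C_0(\varepsilon+h)$, where $C_0$ does not
depend on $\varepsilon$. On the last, incomplete block we use \eqref{21} with
$M=0$ and the trivial bound $\Ex|g|^2\leq h\Ex|Y_0|^2$. For the time $t$ of the
theorem this gives
$$
\limsup_{p\to\infty}\Ex\,\lambda_+(s_t^\top s_t-\Gamma_v)
\leq C\bigl(\omega_K(h)^{1/2}+h\bigr)+C_0\varepsilon.
$$
Let $h\to0$ and then $\varepsilon\to0$. \qed

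\section{Asymptotic efficiency}

We return to the nonrandom parameter $F\in\Theta_p$ and prove the minimax lower
bounds.

\begin{theorem}
\label{T4}
Suppose that $\mathcal L$ holds and $S/p^2\to0$. Then for any sequence of
recurrent filters with $S$ bits, any $v>0$ and $t=[vp]$,
$$
\liminf_{p\to\infty}\sup_{F\in\Theta_p}\Ex_F|\bar m_t-Y_t|^2\geq\gamma(Q_v),\qquad
\liminf_{p\to\infty}\sup_{F\in\Theta_p}\Ex_F|\bar F_t-F|^2\geq\tr\Sigma_v.
$$
\end{theorem}
\begin{proof}
Expectations without an index refer to the Gaussian prior of Section 5. We use
Proposition \ref{P2} with $G=\emptyset$ and $\Gamma=\Gamma_v$, so that
$Q^+=Q_v+12\varepsilon\JJ$. At any time of the form $vp+O(1)$, Theorem \ref{T3}
gives $\Pb(\Omega_0)\to1$.

For the second bound, project $\bar F_t$ on the ball of radius $2\sqrt k$, which
contains $\Theta_p$. This does not increase the risk, and the event
$F\notin\Theta_p$ then contributes $o(1)$ to the Bayes risk. The estimator is
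$\cV$-measurable. So by \eqref{17} its Bayes risk is at least
$(1-4\varepsilon)\Pb(\Omega_0)\tr\Sigma_v$. Since $\varepsilon$ is arbitrary,
the bound follows.

For the first bound, fix $K_0$ with $K_0\JJ\succeq Q_0+6\JJ$. By the third
assertion of Lemma \ref{L4}, for $Q^+$ and $K_0$, choose an integer $L$ with
$e_L\geq\gamma(Q^+)-\varepsilon$. By mean square continuity, choose $K\geq K_0$
and a bounded function $Y^*$ of a $K\JJ$-observation $\eta$ on $[t-L,t]$ such
that $\Ex|Y^*-Y_t|^2\leq\varepsilon^2$. By stationarity these choices do not
depend on $p$. Let $m'$ be the projection of $\bar m_t$ on a ball containing the
values of $Y^*$. Then
\begin{align}
\label{27}
\sup_{F\in\Theta_p}\bigl(\Ex_F|\bar m_t-Y_t|^2\bigr)^{1/2}\geq
\bigl(\Ex|m'-Y^*|^2\bigr)^{1/2}-\varepsilon-o(1).
\end{align}

Apply Proposition \ref{P2} at time $t-L$, with $n=L$ and an arbitrary $h$.
Realize the observations on $[t-L,t]$ by \eqref{20}, taking for $\xi$ a
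degradation of $\eta$. On $\Omega_0$ the estimator $m'$ coincides with a bounded
function of $(\cV,\xi,w',R)$. By \eqref{18} and Pinsker's inequality, the law of
$(\cV,\eta,\xi,w',R)$ is within $(L\omega_K(h))^{1/2}$ in total variation of
the law in which $R$ is replaced by independent noise. The loss is bounded, so
\begin{align}
\label{28}
\Ex|m'-Y^*|^2\geq\Ex\bigl|Y^*-\Ex(Y^*|\cV,\xi)\bigr|^2
-C\bigl(L\omega_K(h)\bigr)^{1/2}-o(1),
\end{align}
where $C$ does not depend on $h$.

Replacing $Y^*$ by $Y_t$ changes the square root of the first term on the right
by at most $\varepsilon$. We may also enlarge $\cV$ to the $\sigma$-algebra
generated by $F,\beta$ and all observations on $[0,t-L]$. When $F^\top
F\preceq2\JJ$, these observations are a degradation of a $K_0\JJ$-observation.
Therefore
$$
\Ex\bigl|Y_t-\Ex(Y_t|\cV,\xi)\bigr|^2\geq\Pb(F^\top F\preceq2\JJ)\,e_L
\geq\gamma(Q_v+12\varepsilon\JJ)-\varepsilon-o(1).
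$$
In \eqref{27} and \eqref{28} let $p\to\infty$, then $h\to0$, and then
$\varepsilon\to0$.
\end{proof}

We call a sequence of recurrent filters {\it asymptotically efficient} if, for
every $v>0$, its two maximal risks converge to the bounds of Theorem \ref{T4}.

\begin{theorem}
\label{T5}
Suppose that $\mathcal L$ holds, $S/(p\ln p)\to\infty$ and $S/p^2\to0$. Then
the equalities \eqref{6} hold for every $v>0$, and the filter
$(m^\star_t,F^\star_t)$ is asymptotically efficient.
\end{theorem}
\begin{proof}
The lower bounds of Theorem \ref{T4} hold for every sequence of filters. By
Theorems \ref{T1} and \ref{T2} they are attained.
\end{proof}

\begin{remark}
{\rm The risk studied in \cite{Kut23} is the error of approximation of $m(F,t)$.
We have
$$
\Ex_F|\bar m_t-Y_t|^2=\Ex_F|m(F,t)-Y_t|^2+\Ex_F|\bar m_t-m(F,t)|^2.
$$
By monotonicity and $\mathcal L$, the first term on the right tends uniformly to
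$\gamma(Q_\infty)$, where $Q_\infty=Q_0+\JJ$. So under the conditions of Theorem
\ref{T5} the minimax error of approximation tends to
$\gamma(Q_v)-\gamma(Q_\infty)$. For the scalar O-U signal with $A\neq0$,
equation \eqref{8} gives, as $v\to\infty$,
$$
\Gamma_v=\II(Q_\infty)\,v-\frac{\II'(Q_\infty)}{\II(Q_\infty)}\ln v+O(1),\qquad
\gamma(Q_v)-\gamma(Q_\infty)\sim\frac{|\gamma'(Q_\infty)|}{\II(Q_\infty)\,v}.
$$
Since $1/v=p/t$, we recover the classical rate $1/t$ for each unknown gain.}
\end{remark}

{\bf The price of recurrence}

A recurrent filter must correlate each observation with the smoother available
when that observation arrives. A second reading can use a better smoother.

\begin{theorem}
\label{T6}
Suppose that $k=1$, $\mathcal L$ holds and $\II(Q_v)>\II(Q_0)$. Then there are
$q>Q_v$ and estimators $\tilde m_t$, based on all observations up to $t=[vp]$,
such that
$$
\limsup_{p\to\infty}\sup_{F\in\Theta_p}\Ex_F|\tilde m_t-Y_t|^2\leq\gamma(q).
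$$
For the O-U signal with $A\neq0$ this applies to every $v>0$, and
$\gamma(q)<\gamma(Q_v)$.
\end{theorem}
\begin{proof}
The hypothesis implies $\II(Q_0)>0$, since otherwise $Q_v=Q_0$. Fix a small
$\tau>0$, and put $n=[\tau p]$ and $\hat Y^0_u=\Ex(Y_u|X^0_{[0,n]})$. By Lemma
\ref{L4} the statistic $p^{-1}\int_0^n\hat Y^0\dd X$ has precision
$\tau\II(Q_0)=\Gamma_\tau+O(\tau^2)$. Continue by Proposition \ref{P1} with step
$\tau^2$, and stop between the times $(v-3\tau^2)p$ and $(v-\tau^2)p$. This
gives a statistic $U$ of precision $\Gamma=\Gamma_v+O(\tau^2)$ and an estimator
$F^\star$. Put $Q=\cQ(\Gamma)$.

So far $X_{[0,n]}$ has been used only through $\int_0^n\varphi\,\dd X$, where
$\varphi=\hat Y^0/\|\hat Y^0\|$. (If $\hat Y^0=0$, take any unit $\varphi$.)
With a new standard normal vector $\beta\in\RR^p$, define on $[0,n]$
$$
\dd X^*_u=\dd X_u-\varphi_u\Bigl(\int_0^n\varphi\,\dd X-\beta\Bigr)\dd u
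=F\bigl(Y_u-\langle Y,\varphi\rangle\varphi_u\bigr)\dd u+\dd W^*_u.
$$
The process $W^*$ is a standard Wiener process independent of $(Y,W^0,U)$. By
Lemma \ref{L4}, $\langle Y,\varphi\rangle\varphi=(1+o_\Pb(1))\hat Y^0$. Put
$$
\dd\chi_u=A^\top\dd X^0_u+F^{\star\top}\dd X^*_u+(Q-Q_0)\hat Y^0_u\,\dd u.
$$
Its drift is $QY_u+o_\Pb(1)(|Y_u|+|\hat Y^0_u|)$, and the intensity of its noise
tends to $Q$. So $\chi$ is again close to a process $\chi^\circ$. The latter is
sufficient for $Y$ in the pair formed by $X^0$ and a $(Q-Q_0)$-observation.

Choose $\phi$ as in Section 3, and set
$$
U^+=U+\frac1p\sum_{\rm windows}\left[x^*\phi(\chi)^\top-F^\star c(\chi)\right]
-\frac1p\int_0^n\hat Y^0\dd X^*.
$$
The proof of Proposition \ref{P1} applies with $W^*$ in place of $W$. Let $\hat
Y$ be the smoother based on $\chi^\circ$. Up to errors which vanish as
$p\to\infty$ and $\delta\to0$, we now have
$$
M=p^{-1}\langle Y-\hat Y^0,\hat Y-\hat Y^0\rangle,\qquad
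M'=p^{-1}\|\hat Y-\hat Y^0\|^2.
$$
By sufficiency and the tower property, the stationary versions of the smoothers
satisfy $\Ex\hat Y_u\hat Y^0_u=\Ex Y_u\hat Y^0_u=\II(Q_0)$. As in Lemma
\ref{L4}, both $M$ and $M'$ therefore tend to $\tau[\II(Q)-\II(Q_0)]$. Hence
$U^+$ has precision
$$
\Gamma^+=\Gamma_v+\tau\bigl[\II(Q_v)-\II(Q_0)\bigr]+O(\tau^2),
$$
which exceeds $\Gamma_v$ for small $\tau$.

Put $q=\cQ(\Gamma^+)$, and construct the filter from $U^+$ as in Theorem
\ref{T2}. Its risk tends to $\gamma(q)$. Averaging the estimator over $\beta$
removes the randomization and does not increase the risk. For the O-U signal
with $A\neq0$, equation \eqref{16} gives $Q_v>Q_0$, the function $\II$ is
strictly increasing, and $\gamma$ is strictly decreasing.
\end{proof}

\begin{remark}
{\rm The results leave open the minimax risk for $S$ of exact order $p^2$. We
have also not constructed a filter which adapts to an unknown law of the signal
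or to an unknown limit of $F^\top F$. The lower bounds of Theorem \ref{T4} apply
to such filters as well.}
\end{remark}

\begin{thebibliography}{99}

\bibitem{BHO20} Barnes, L.P., Han, Y. and \"Ozg\"ur, A. (2019) Lower bounds for
learning distributions under communication constraints via Fisher information.
{\it arXiv:1902.02890}.

\bibitem{BCL04} Baxendale, P., Chigansky, P. and Liptser, R. (2004) Asymptotic
stability of the Wonham filter: ergodic and nonergodic signals. {\it SIAM J.
Control Optim.}, 43, 643-669.

\bibitem{BM11} Bayati, M. and Montanari, A. (2011) The dynamics of message
passing on dense graphs, with applications to compressed sensing. {\it IEEE
Trans. Inform. Theory}, 57, 764-785.

\bibitem{CMW20} Celentano, M., Montanari, A. and Wu, Y. (2020) The estimation
error of general first order methods. {\it Proc. 33rd Conference on Learning
Theory}.

\bibitem{Dey26} Dey, A. (2026) The phase transition in online PCA depends on
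$n/d\log(d)$, not $n/d$. {\it arXiv:2607.23914}.

\bibitem{DH22} Dudeja, R. and Hsu, D. (2022) Statistical-computational
trade-offs in tensor PCA and related problems via communication complexity.
{\it arXiv:2204.07526}.

\bibitem{Dun70} Duncan, T.E. (1970) On the calculation of mutual information.
{\it SIAM J. Appl. Math.}, 19, 215-220.

\bibitem{EM22} El Alaoui, A. and Montanari, A. (2022) An information-theoretic
view of stochastic localization. {\it IEEE Trans. Inform. Theory}, 68,
7423-7426.

\bibitem{GHPS26} Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026) A
unified approach to memory-sample tradeoffs for detecting planted structures.
{\it arXiv:2603.00770}.

\bibitem{GG26} Gaudlitz, S. and G\"okalp, H.M. (2026) Parameter estimation in a
fully coupled partially observed Ornstein-Uhlenbeck process. {\it
arXiv:2606.30443}.

\bibitem{GL95} Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees
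inequality: a Bayesian Cram\'er-Rao bound. {\it Bernoulli}, 1, 59-79.

\bibitem{GSV05} Guo, D., Shamai, S. and Verd\'u, S. (2005) Mutual information
and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform.
Theory}, 51, 1261-1282.

\bibitem{KB61} Kalman, R.E. and Bucy, R.S. (1961) New results in linear
filtering and prediction theory. {\it Trans. ASME}, 83D, 95-108.

\bibitem{KhK18} Khasminskii, R.Z. and Kutoyants, Yu.A. (2018) On parameter
estimation of hidden telegraph process. {\it Bernoulli}, 24, 2064-2090.

\bibitem{KC92} Kinouchi, O. and Caticha, N. (1992) Optimal generalization in
perceptrons. {\it J. Phys. A}, 25, 6243-6250.

\bibitem{Kut04} Kutoyants, Yu.A. (2004) {\it Statistical Inference for Ergodic
Diffusion Processes.} Springer, London.

\bibitem{Kut23} Kutoyants, Yu.A. (2023) Hidden ergodic Ornstein-Uhlenbeck
process and adaptive filter. {\it arXiv preprint}, April 2023.

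\bibitem{LS01} Liptser, R.S. and Shiryaev, A.N. (2001) {\it Statistics of Random
Processes, I, II.} 2nd Ed., Springer, N.Y.

\bibitem{Lj79} Ljung, L. (1979) Asymptotic behavior of the extended Kalman
filter as a parameter estimator for linear systems. {\it IEEE Trans. Autom.
Control}, 24, 36-50.

\bibitem{Meh70} Mehra, R.K. (1970) On the identification of variances and
adaptive Kalman filtering. {\it IEEE Trans. Autom. Control}, 15, 175-184.

\bibitem{MST26} Memory-sample tradeoffs in high-dimensional statistics.
Preprint, {\it arXiv:2612.42591}.

\bibitem{Op96} Opper, M. (1996) On-line versus off-line learning from random
examples: general results. {\it Phys. Rev. Lett.}, 77, 4671-4674.

\bibitem{Raz16} Raz, R. (2016) Fast learning requires good memory: a time-space
lower bound for parity learning. {\it Proc. 57th IEEE Symposium on Foundations
of Computer Science}, 266-275.

\bibitem{VR96} Van den Broeck, C. and Reimann, P. (1996) Unsupervised learning
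by examples: on-line versus off-line. {\it Phys. Rev. Lett.}, 76, 2188-2191.

\end{thebibliography}
\end{document}
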